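\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Dual solutions of quadratically regularized\\ optimal transport by truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We study optimal transport with a quadratic penalty on the density of
  the transport plan. Lorenz, Manns and Meyer proved that the dual problem
  has solutions in $L^2$ if the cost and the marginals are square
  integrable, the cost is bounded from below, and the marginals are bounded
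  away from zero. The difficulty is that the dual objective is not coercive
  in $L^2$.

  We give a short proof of their theorem under the same hypotheses.
  Cutting off the dual variables from below, at a level that depends only
  on the data, improves every relevant competitor. It therefore suffices to
  minimize over one bounded, closed and convex subset of $L^2$. This gives
  the existence and the regularity of dual solutions in a single step,
  together with explicit bounds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper is concerned with the dual of the quadratically regularized
optimal transport problem. Let $\Omega_1\subset\RR^{d_1}$ and
$\Omega_2\subset\RR^{d_2}$ be compact, let $\mu_1$ and $\mu_2$ be
probability densities on these sets, and let $c$ be a cost function on
$\Omega=\Omega_1\times\Omega_2$. For $\gamma>0$, one minimizes
$\int_\Omega (c\pi+\frac\gamma2\pi^2)\,\dd\lambda$ over all densities
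$\pi\geq0$ with marginals $\mu_1$ and $\mu_2$. The main theorem of Lorenz,
Manns and Meyer~\cite[Proposition~2.9, Theorems~2.10 and~2.11]{LMM} says
that the dual problem has a square integrable solution
$(\alpha_1,\alpha_2)$ and that the optimal plan is
\[
  \pi(x_1,x_2)=\tfrac1\gamma\big(\alpha_1(x_1)+\alpha_2(x_2)-c(x_1,x_2)\big)_+ .
\]

We know of two methods that give dual solutions in this generality. The
original proof, which is also followed in~\cite{LM}, extends the dual
objective to Radon measures, takes a weak$^*$ limit of a minimizing
sequence, removes the singular parts of the limit, and finally improves its
integrability from $L^1$ to $L^2$. Nutz~\cite{Nutz}, who allows more general
spaces and costs, approximates the primal problem by problems with finitely
many equality constraints. He then has to show that the additive form of the
approximate dual solutions survives in the limit, and uses ideas from the
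theory of Schr\"odinger bridges for this. There are shorter
proofs~\cite{DMG,BEZ} if the cost is bounded and the reference measure is
the product of the marginals, which here would mean that $\mu_1$ and $\mu_2$
are constant. They rest on $L^\infty$ bounds for the dual variables, and such
bounds fail in the setting of~\cite{LMM}.

The proof below needs neither an extension of the objective nor an
approximation of the problem. It combines two known ideas. The first is to
replace each competitor by a better one from a fixed compact set. This is
classically done with the $c$-transform~\cite[Chapter~1]{Sant}, and
in~\cite{DMG,BEZ} with a regularized version of it. The second is that the
lower bounds on $c$ and $\mu_i$ force a dual \emph{solution} to be bounded
from below. This comes from the proof of~\cite[Theorem~2.10]{LMM};
quantitative bounds for solutions are in~\cite[Section~4]{HM}
and~\cite[Lemma~5.1]{Nutz}. Our observation is that the second idea does not
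require a solution. It shows that a plain truncation improves every pair in
a sublevel set of the objective, so that truncation can take the place of
the $c$-transform.

Section~\ref{sec:problem} sets up the problems, Section~\ref{sec:existence}
contains the existence proof, and Section~\ref{sec:optimality} deduces the
optimality system. Beyond elementary integration theory, we use one
result~\cite[Proposition~II.1.2]{ET}:
\begin{quote}
  \emph{A convex and continuous real function on a nonempty, bounded, closed
  and convex subset of a Hilbert space attains its minimum.}
\end{quote}

\paragraph{Notation.}
We write $t_+=\max(t,0)$ and $t_-=(-t)_+$. The Lebesgue measures on
$\Omega_1$, $\Omega_2$ and $\Omega$ are $\lambda_1$, $\lambda_2$ and
$\lambda$, and $|\Omega_i|=\lambda_i(\Omega_i)$. On each of these sets,
$\norm{\cdot}$ is the $L^2$ norm and $\scp{u}{v}$ is the integral of $uv$.
Relations between functions hold almost everywhere. We set
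$(v_1\oplus v_2)(x_1,x_2)=v_1(x_1)+v_2(x_2)$ and denote the marginals of
$\pi$ by $P_1\pi=\int_{\Omega_2}\pi\,\dd\lambda_2$ and
$P_2\pi=\int_{\Omega_1}\pi\,\dd\lambda_1$. With
$H=L^2(\Omega_1)\times L^2(\Omega_2)$, the maps $\oplus:H\to L^2(\Omega)$ and
$P_i:L^2(\Omega)\to L^2(\Omega_i)$ are linear and bounded.

\section{Quadratic regularization and its dual}
\label{sec:main}

\subsection{The primal and the dual problem}
\label{sec:problem}

Throughout, we work under the hypotheses of~\cite{LMM}.

\begin{assumption}\label{assu}
  The sets $\Omega_1$, $\Omega_2$ are compact and $\gamma>0$. There are
  $\underline c\in\RR$ and $\delta>0$ such that, for $i=1,2$,
  \[
    c\in L^2(\Omega),\quad c\geq\underline c,\qquad
    \mu_i\in L^2(\Omega_i),\quad \mu_i\geq\delta,\quad
    \int_{\Omega_i}\mu_i\,\dd\lambda_i=1 .
  \]
\end{assumption}

With $\calF=\{\pi\in L^2(\Omega):\pi\geq0,\ P_1\pi=\mu_1,\ P_2\pi=\mu_2\}$,
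the primal problem reads
\begin{equation}\tag{P}\label{eq:P}
  \min_{\pi\in\calF}\ E_\gamma(\pi):=\scp{c}{\pi}+\tfrac\gamma2\norm{\pi}^2 .
\end{equation}
For a pair $\alpha=(\alpha_1,\alpha_2)$ we put
$p_\alpha:=(\alpha_1\oplus\alpha_2-c)_+$. The dual problem is
\begin{equation}\tag{D}\label{eq:D}
  \min_{\alpha\in H}\ \Phi(\alpha):=\tfrac12\norm{p_\alpha}^2
  -\gamma\scp{\alpha_1}{\mu_1}-\gamma\scp{\alpha_2}{\mu_2}.
\end{equation}
The theorem of~\cite{LMM} also describes the solutions of the larger problem
\begin{equation}\tag{D$'$}\label{eq:Dprime}
  \min_{\alpha\in\calA}\ \Phi(\alpha),\qquad
  \calA:=\{\alpha\in L^1(\Omega_1)\times L^1(\Omega_2):
  p_\alpha\in L^2(\Omega)\}\supset H .
\end{equation}
We include it only to obtain the full statement. For $\alpha\in\calA$,
integrating
\begin{equation}\label{eq:upper}
  \alpha_1\oplus\alpha_2\leq p_\alpha+c
\end{equation}
in one variable shows that $(\alpha_i)_+\in L^2(\Omega_i)$. Hence
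$\scp{\alpha_i}{\mu_i}\in[-\infty,\infty)$, and $\Phi$ is well defined on
$\calA$ with values in $(-\infty,\infty]$.

\begin{remark}\label{rem:shift}
  We use two invariances. First, a \emph{shift}
  $\alpha\mapsto(\alpha_1+t,\alpha_2-t)$ with $t\in\RR$ changes neither
  $p_\alpha$ nor $\Phi(\alpha)$. Second, subtracting $\underline c$ from both
  $c$ and $\alpha_1$ leaves $p_\alpha$ unchanged and adds the constant
  $\gamma\underline c$ to $\Phi$. In the study of the dual problems we may
  therefore assume $c\geq0$, and then $\Phi(0)=0$.
\end{remark}

The derivative of $t\mapsto\frac12t_+^2$ is $t_+$, which is nondecreasing and
$1$-Lipschitz. Thus $\Phi$ is convex and continuous on $H$, and
\begin{equation}\label{eq:taylor}
  0\leq\tfrac12b_+^2-\tfrac12a_+^2-a_+(b-a)\leq\tfrac12(b-a)^2
  \qquad\text{for all }a,b\in\RR .
\end{equation}

\subsection{Existence of dual solutions}
\label{sec:existence}

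For $c\geq0$ we define the positive constants
\begin{equation}\label{eq:constants}
  m:=\max(\norm{\mu_1},\norm{\mu_2}),\qquad
  R:=4\gamma m^3+2m\norm{c},\qquad
  N:=\frac{R^2}{2\gamma\delta}
\end{equation}
and the set
\[
  K:=\{\alpha\in H:\ \norm{(\alpha_i)_+}\leq R\ \text{ and }\
  \alpha_i\geq-N\ \text{ for } i=1,2\}.
\]
We will move every pair with $\Phi\leq0$ into $K$ without increasing $\Phi$,
and then minimize over $K$. A shift is enough to meet the first condition
in the definition of $K$.

\begin{lemma}\label{lem:shift}
  Let Assumption~\ref{assu} hold with $c\geq0$. Every $\alpha\in\calA$ with
  $\Phi(\alpha)\leq0$ can be shifted so that $\norm{(\alpha_i)_+}\leq R$ for
  $i=1,2$.
\end{lemma}

\begin{proof}
  Both numbers $\scp{\alpha_i}{\mu_i}$ are finite, and after a shift they
  have the same value $s$. Then $\Phi(\alpha)\leq0$ means
  $\norm{p_\alpha}^2\leq4\gamma s$; in particular, $s\geq0$. We
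  multiply~\eqref{eq:upper} by $\mu_2$, integrate over $\Omega_2$ and use the
  Cauchy--Schwarz inequality:
  \[
    \alpha_1(x_1)\leq\alpha_1(x_1)+s
    \leq m\,\norm{(p_\alpha+c)(x_1,\cdot)} .
  \]
  Hence $\norm{(\alpha_1)_+}\leq m\norm{p_\alpha+c}$, and the same holds for
  $\alpha_2$. Let $r:=\max_i\norm{(\alpha_i)_+}<\infty$. Since $s\leq mr$, we
  have $\norm{p_\alpha}\leq2\sqrt{\gamma mr}$ and therefore
  \[
    r\leq2m\sqrt{\gamma mr}+m\norm{c}
    \leq\tfrac r2+2\gamma m^3+m\norm{c}=\tfrac r2+\tfrac R2 . \qedhere
  \]
\end{proof}

The second condition is met by truncation. Raising $\alpha_i$ where it lies
below $-N$ gains at least $\gamma\delta$ per unit in the linear part of
$\Phi$, and it costs at most half of that in the quadratic part.

\begin{lemma}\label{lem:trunc}
  Let Assumption~\ref{assu} hold with $c\geq0$, and let $\alpha\in\calA$
  satisfy $\Phi(\alpha)<\infty$ and $\norm{(\alpha_i)_+}\leq R$ for $i=1,2$.
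  Then $\beta_i:=\max(\alpha_i,-N)$ defines a pair $\beta\in K$ with
  \[
    \Phi(\beta)\leq\Phi(\alpha)
    -\frac{\gamma\delta}{2}\sum_{i=1}^2\norm{\beta_i-\alpha_i}_{L^1(\Omega_i)} .
  \]
\end{lemma}

\begin{proof}
  We have $\beta\in K$ because $(\beta_i)_+=(\alpha_i)_+$. Let
  $u_i:=\beta_i-\alpha_i\geq0$, and note that $\scp{u_i}{\mu_i}$ is finite
  since $\Phi(\alpha)$ is. The left inequality in~\eqref{eq:taylor} gives
  $\frac12p_\beta^2-\frac12p_\alpha^2\leq p_\beta\,(u_1\oplus u_2)$, so that,
  by Tonelli's theorem,
  \begin{equation}\label{eq:change}
    \Phi(\beta)-\Phi(\alpha)
    \leq\sum_{i=1}^2\int_{\Omega_i}u_i\,(P_ip_\beta-\gamma\mu_i)\,\dd\lambda_i .
  \end{equation}
  Where $u_1>0$ we have $\beta_1=-N$. At such points, $c\geq0$ and the
  elementary inequality $(t-N)_+\leq t_+^2/(4N)$ yield
  \[
    P_1p_\beta\leq\int_{\Omega_2}(\beta_2-N)_+\,\dd\lambda_2
    \leq\frac{R^2}{4N}=\frac{\gamma\delta}{2}.
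  \]
  In the same way, $P_2p_\beta\leq\gamma\delta/2$ where $u_2>0$. As
  $\mu_i\geq\delta$, the $i$th integrand in~\eqref{eq:change} is at most
  $-\gamma\delta u_i/2$.
\end{proof}

Existence and regularity now follow together.

\begin{theorem}\label{thm:dual}
  Under Assumption~\ref{assu}, the problems~\eqref{eq:D}
  and~\eqref{eq:Dprime} are solvable and have the same solutions. Every
  solution $\alpha$ satisfies, for $i=1,2$,
  \[
    \alpha_i\in L^2(\Omega_i),\qquad (\alpha_i)_-\in L^\infty(\Omega_i),
    \qquad P_i\big(\tfrac1\gamma p_\alpha\big)=\mu_i .
  \]
\end{theorem}

\begin{proof}
  By Remark~\ref{rem:shift} we may assume $c\geq0$. The set $K$ contains $0$.
  It is closed and convex because $v\mapsto\norm{v_+}$ is continuous and
  convex, and it is bounded because its elements satisfy
  $\norm{\alpha_i}^2\leq R^2+N^2|\Omega_i|$. Hence $\Phi$ attains its minimum
  over $K$ at some $\alpha^*$, and $\Phi(\alpha^*)\leq\Phi(0)=0$.

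  Take any $\alpha\in\calA$ with $\Phi(\alpha)\leq\Phi(\alpha^*)$. Shift it as
  in Lemma~\ref{lem:shift}, and let $\beta\in K$ be its truncation from
  Lemma~\ref{lem:trunc}. Then
  \[
    \Phi(\alpha^*)\leq\Phi(\beta)
    \leq\Phi(\alpha)
    -\frac{\gamma\delta}{2}\sum_{i=1}^2\norm{\beta_i-\alpha_i}_{L^1(\Omega_i)}
    \leq\Phi(\alpha)\leq\Phi(\alpha^*).
  \]
  Consequently $\Phi(\alpha)=\Phi(\alpha^*)$ and $\alpha=\beta$. The first
  equality shows that $\alpha^*$ solves~\eqref{eq:Dprime}, and hence
  also~\eqref{eq:D}, with the same optimal value. The second shows that every
  solution of~\eqref{eq:Dprime} is a shift of an element of $K$, so it lies
  in $H$ and has bounded negative parts. In particular, the two problems have
  the same solutions.

  Finally, let $\alpha$ be a solution and $\varphi\in H$.
  By~\eqref{eq:taylor} and Fubini's theorem,
  \[
    0\leq\Phi(\alpha+t\varphi)-\Phi(\alpha)
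    \leq t\sum_{i=1}^2\scp{P_ip_\alpha-\gamma\mu_i}{\varphi_i}
    +\frac{t^2}{2}\norm{\varphi_1\oplus\varphi_2}^2
    \qquad\text{for all }t\in\RR .
  \]
  The coefficient of $t$ must vanish for every $\varphi$, which means
  $P_ip_\alpha=\gamma\mu_i$.
\end{proof}

\begin{remark}\label{rem:extra}
  The proof gives explicit bounds: if $c\geq0$, then every dual solution has
  a shift with $\norm{(\alpha_i)_+}\leq R$ and $\alpha_i\geq-N$, where $R$
  and $N$ are the constants in~\eqref{eq:constants}. Moreover, compactness of
  $\Omega_i$ enters only through $|\Omega_i|<\infty$, so all statements and
  proofs of this paper hold for arbitrary finite measure spaces
  $(\Omega_i,\lambda_i)$.
\end{remark}

\subsection{Strong duality and optimality conditions}
\label{sec:optimality}

The statements about the primal problem follow from the standard computation
of the duality gap.

\begin{theorem}\label{thm:optimality}
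  Under Assumption~\ref{assu}, problem~\eqref{eq:P} has a unique solution,
  and $\gamma\min_{\calF}E_\gamma=-\min_H\Phi$. A function
  $\pi\in L^2(\Omega)$ solves~\eqref{eq:P} exactly when there is
  $\alpha\in H$ with
  \begin{subequations}\label{eq:kkt}
  \begin{align}
    \pi&=\tfrac1\gamma(\alpha_1\oplus\alpha_2-c)_+ ,\\
    \int_{\Omega_2}(\alpha_1\oplus\alpha_2-c)_+\,\dd\lambda_2&=\gamma\mu_1 ,\\
    \int_{\Omega_1}(\alpha_1\oplus\alpha_2-c)_+\,\dd\lambda_1&=\gamma\mu_2 .
  \end{align}
  \end{subequations}
\end{theorem}

\begin{proof}
  Let $\pi\in\calF$ and $\alpha\in H$. Since
  $\scp{\alpha_1}{\mu_1}+\scp{\alpha_2}{\mu_2}=\scp{\alpha_1\oplus\alpha_2}{\pi}$,
  expanding the square verifies
  \begin{equation}\label{eq:gap}
    \gamma E_\gamma(\pi)+\Phi(\alpha)
    =\tfrac12\norm{\gamma\pi-p_\alpha}^2
    +\gamma\scp{\pi}{(\alpha_1\oplus\alpha_2-c)_-} .
  \end{equation}
  The right-hand side is nonnegative, and it vanishes if and only if
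  $\gamma\pi=p_\alpha$. By Theorem~\ref{thm:dual} this happens for some pair
  in $\calF\times H$. Hence~\eqref{eq:P} is solvable and
  $\gamma\min_{\calF}E_\gamma+\min_H\Phi=0$. It follows that $\pi$ and
  $\alpha$ solve~\eqref{eq:P} and~\eqref{eq:D}, respectively, if and only if
  $\pi\in\calF$ and $\gamma\pi=p_\alpha$, which is the system~\eqref{eq:kkt}.
  For a fixed dual solution $\alpha^*$, every solution of~\eqref{eq:P} thus
  equals $p_{\alpha^*}/\gamma$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We proved the existence, regularity and optimality statements of~\cite{LMM}
from two elementary estimates and one minimization in a Hilbert space. The
dual objective fails to be coercive only through shifts and through the
negative parts of the dual variables, and the latter can be cut off before
any limit is taken. This makes several steps of the original argument
unnecessary: the extension of the objective to measures, its weak$^*$ lower
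semicontinuity, the estimates in total variation, the analysis of singular
parts, and the separate passage from $L^1$ to $L^2$. The truncation at a
constant level relies on the constant lower bound for $c$. We have not
treated the larger class of costs in~\cite{Nutz}, which need only be bounded
from below by a sum $c_1\oplus c_2$ of integrable functions.

\begin{thebibliography}{9}

\bibitem{BEZ}
Erhan Bayraktar, Stephan Eckstein, and Xin Zhang.
\newblock Stability and sample complexity of divergence regularized optimal
  transport.
\newblock {\em Bernoulli}, 31, 2025. arXiv:2212.00367.

\bibitem{DMG}
Simone Di~Marino and Augusto Gerolin.
\newblock Optimal transport losses and {S}inkhorn algorithm with general convex
  regularization.
\newblock arXiv:2007.00976, 2020.

\bibitem{ET}
Ivar Ekeland and Roger T\'emam.
\newblock {\em Convex analysis and variational problems}, volume~28 of
  {\em Classics in Applied Mathematics}.
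\newblock SIAM, Philadelphia, 1999.

\bibitem{HM}
Sebastian Hillbrecht and Christian Meyer.
\newblock Bilevel optimization of the {K}antorovich problem and its quadratic
  regularization. {P}art~{I}: {E}xistence results.
\newblock arXiv:2206.13220, 2022.

\bibitem{LM}
Dirk~A. Lorenz and Hinrich Mahler.
\newblock Orlicz-space regularization for optimal transport and algorithms for
  quadratic regularization.
\newblock arXiv:1909.06082, 2019.

\bibitem{LMM}
Dirk~A. Lorenz, Paul Manns, and Christian Meyer.
\newblock Quadratically regularized optimal transport.
\newblock {\em Applied Mathematics \& Optimization}, 83:1919--1949, 2021.
  arXiv:1903.01112.

\bibitem{Nutz}
Marcel Nutz.
\newblock Quadratically regularized optimal transport: {E}xistence and
  multiplicity of potentials.
\newblock {\em SIAM Journal on Mathematical Analysis}, 57, 2025.
  arXiv:2404.06847.

\bibitem{Sant}
Filippo Santambrogio.
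\newblock {\em Optimal transport for applied mathematicians}.
\newblock Birkh\"auser/Springer, Cham, 2015.

\end{thebibliography}

\end{document}
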